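# A short proof of the sure screening property of quantile correlation screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the sure screening property of the quantile correlation screening procedure (QC-SIS) of Ma and Zhang. Its only probabilistic tools are the scalar inequalities of Bernstein and Markov. For a continuous response and $p$ standardized predictors with uniformly subexponential tails, the largest estimation error reaches $cn^{-\kappa}$, $0<\kappa<1/2$, with probability at most $2p\exp(-c_1n^{1-2\kappa})$. For sub-Gaussian predictors this also holds at $\kappa=0$. For subexponential predictors the exponent at $\kappa=0$ has order $n/\sqrt{\log n}$, and an example shows that this order cannot be improved. Sure screening and ranking consistency follow under the usual signal conditions.

*AMS 2010 subject classifications:* 62G20, 62H20, 60E15

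*Keywords:* Quantile correlation; Sure screening; Ranking consistency; Bernstein's inequality

## 1. Introduction

When predictors far outnumber observations, it is common to rank them by a marginal utility and discard most of them before fitting a model. Fan and Lv [4] introduced this approach along with its basic guarantee, the sure screening property: all active predictors are retained with probability tending to one. Ma and Zhang [7] proposed QC-SIS, whose utility is the squared quantile correlation of Li et al. [5] averaged over all levels $\tau\in(0,1)$. Their main theoretical result is its sure screening property.

Three kinds of argument for related procedures are relevant here. (i) *U-statistics.* Zhu et al. [11] analyzed sure independent ranking and screening (SIRS) through a U-statistic of order three. Li et al. [6] combined U-statistics with truncation for distance correlation screening. Ma and Zhang present QC-SIS as a weighted SIRS and adopt the same third-order normalization. (ii) *Fixed quantile levels.* Xia and Li [9] obtained exponential bounds for a copula-based correlation at fixed levels, under conditions on densities. (iii) *Comparison with an average of population correlations.* Zhou et al. [10] studied a conditional analogue of the QC-SIS utility by comparing it with the population squared correlations evaluated at the sample points. This is the closest argument to ours, and we borrow the comparison.

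The difficulty specific to QC-SIS is the Anderson–Darling weight $1/\{\tau(1-\tau)\}$ (see [1]), which is neither bounded nor integrable. We avoid it by factoring the error at each level as $(\hat q-q)(\hat q+q)$, where $\hat q$ and $q$ are the sample and population quantile correlations. The first factor is at most a small multiple of the integrable function $\{\tau(1-\tau)\}^{-3/4}$. The second is controlled by the Cauchy–Schwarz inequality. For sub-Gaussian predictors this is the whole proof, and one truncation extends it to subexponential predictors. We need no U-statistics, empirical process bounds, trimming of extreme levels or density assumptions. Dominating rank scores by an integrable power of $\tau(1-\tau)$ is a classical device, going back at least to Chernoff and Savage [2].

The text of [7] available to us ends at the definition of its rescaled estimator, before the theorem statements and proofs. We therefore cannot quote its technical conditions. We state our own and prove a bound that gives both standard formulations, the threshold form of [6] and the ranking form of [11]. The ranking form with an exponent linear in $n$ is proved for sub-Gaussian predictors, and we show that it fails for general subexponential ones.

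Section 2 recalls the procedure and states the results. Section 3 gives two examples that mark their limits, and Section 4 is a brief discussion. The results of Section 2 are proved in the Appendix.

## 2. Method

### 2.1. Some preliminaries

Let $Y$ have a continuous distribution function $F$, so that $U=F(Y)$ is uniform on $(0,1)$. Continuity is implicit in the normalization of [7], which takes the indicator of $Y$ falling below its $t$th quantile to have variance $t(1-t)$ for every $t$. As in [7], the predictors $\boldsymbol X=(X_1,\dots,X_p)^\top$ satisfy $\mathrm E X_k=0$ and $\mathrm{var}(X_k)=1$. Put
$$
\sigma(t)=\sqrt{t(1-t)},\qquad G_k(t)=\mathrm E\{X_kI(U<t)\}.
$$
The quantile correlation at level $t$ is
$$
q_k(t)=\frac{\mathrm E[\{t-I(U<t)\}X_k]}{\sigma(t)}=-\frac{G_k(t)}{\sigma(t)}.
$$
It is an ordinary correlation coefficient, so $|q_k(t)|\le1$. The QC-SIS utility is
$$
w_k=\mathrm E\,q_k^2(U)=\int_0^1q_k^2(t)\,dt\in[0,1].
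$$

### 2.2. The screening procedure

Let $(\boldsymbol X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\boldsymbol X,Y)$, with $n\ge3$. Write $U_i=F(Y_i)$. Almost surely the $U_i$ are distinct and ordered as the $Y_i$ are. Let $R_j$ be the rank of $Y_j$, and set $\tau_j=R_j/(n+1)$.

The empirical quantile at level $\tau_j$ is $Y_j$. Hence the estimator in Eq. (2) of [7], which uses the levels $s/(n+1)$, is exactly
$$
\tilde w_k=\frac1n\sum_{j=1}^n\hat q_{jk}^{\,2},\qquad 
\hat q_{jk}=\frac1{n\,\sigma(\tau_j)}\sum_{i=1}^n\{\tau_j-I(U_i<U_j)\}X_{ik}. \tag{1}
$$
Its rescaled version is $\hat w_k=a_n\tilde w_k$, where $a_n=n^2/\{(n-1)(n-2)\}$.

Let $\mathcal A$ index the $p_1$ active predictors, those on which the conditional law of $Y$ given $\boldsymbol X$ depends, and let $\mathcal I$ be its complement. Given $c>0$ and $0\le\kappa<1/2$, the selected set is
$$
\hat{\mathcal A}=\{k:\hat w_k\ge cn^{-\kappa}\}.
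$$

### 2.3. Theoretical properties

The dimension and the joint distribution may depend on $n$. We use one of two tail conditions, in which $\lambda>0$ and $K<\infty$ are fixed.

**(C1)** $\max_k\mathrm E\exp(\lambda|X_k|)\le K$.

**(C2)** $\max_k\mathrm E\exp(\lambda X_k^2)\le K$.

Condition (C2) is the condition on the predictors in [6]. It implies (C1) with a larger $K$.

**Theorem 1 (Deviation bound).** *Under (C1) there is a constant $C=C(\lambda,K)$ such that, for all $k$, $n\ge3$ and $0<\varepsilon\le1$,*
$$
P\big\{|\hat w_k-w_k|>C(\varepsilon+\varepsilon^4\log n)\big\}\le 6n\,e^{-n\varepsilon^2}.
$$
*Under (C2) the term $\varepsilon^4\log n$ can be deleted. Both statements also hold for $\tilde w_k$.*

Define
$$
r_n=\begin{cases}n^{1-2\kappa},&\text{if }\kappa>0\text{ or (C2) is assumed},\\[2pt] n/\sqrt{\log n},&\text{if }\kappa=0\text{ and only (C1) is assumed}.\end{cases}
$$

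**Theorem 2 (Sure screening and ranking consistency).** *Assume (C1) or (C2). There is a constant $c_1=c_1(\lambda,K,c,\kappa)>0$ such that, for all $n\ge3$,*
$$
P\Big(\max_{1\le k\le p}|\hat w_k-w_k|\ge cn^{-\kappa}\Big)\le2p\,e^{-c_1r_n}. \tag{2}
$$
*If $\min_{k\in\mathcal A}w_k\ge2cn^{-\kappa}$, then*
$$
P(\mathcal A\not\subseteq\hat{\mathcal A})\le2p_1e^{-c_1r_n}. \tag{3}
$$
*If $\min_{k\in\mathcal A}w_k-\max_{k\in\mathcal I}w_k\ge2cn^{-\kappa}$, then*
$$
P\Big(\max_{k\in\mathcal I}\hat w_k\ge\min_{k\in\mathcal A}\hat w_k\Big)\le2p\,e^{-c_1r_n}. \tag{4}
$$

All three bounds tend to zero when $\log p=o(r_n)$. Under (C1) alone, (2) implies a bound of the form used in [6],
$$
O\big(p\big[\exp\{-c'n^{1-2(\kappa+\gamma)}\}+n\exp(-c''n^\gamma)\big]\big),\qquad 0<\gamma<1/2-\kappa,
$$
and (3) implies the same bound with $p_1$ in place of $p$. Under (C2) with $\kappa=0$, the right side of (2) has the form used in [11]. Indeed it equals $2p\exp\{n\log(1-cs/2)/3\}$ for $s=2(1-e^{-3c_1})/c\in(0,2/c)$.

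Two complements follow, neither of which is needed for the theorems. The first concerns the gap assumed in (4), which [11] derives from a multi-index model. Write $\Sigma=\mathrm{cov}(\boldsymbol X)$, and use subscripts for subvectors and blocks.

**(C3)** The matrix $\Sigma_{\mathcal{AA}}$ is invertible. For some matrix $\beta$ of full column rank, $Y$ and $\boldsymbol X$ are conditionally independent given $\beta^\top\boldsymbol X_{\mathcal A}$, and
$$
\mathrm E(\boldsymbol X\mid\beta^\top\boldsymbol X_{\mathcal A})=\mathrm{cov}(\boldsymbol X,\boldsymbol X_{\mathcal A})\,\beta(\beta^\top\Sigma_{\mathcal{AA}}\beta)^{-1}\beta^\top\boldsymbol X_{\mathcal A}.
$$

**Proposition 1.** *Let $\boldsymbol q=(q_1,\dots,q_p)^\top$ and $\Omega=\int_0^1\boldsymbol q_{\mathcal A}(t)\boldsymbol q_{\mathcal A}(t)^\top dt$. Under (C3), with $\|\cdot\|$ the spectral norm,*
$$
\max_{k\in\mathcal I}w_k\le\|\Omega\|\,\|\Sigma_{\mathcal{IA}}\|^2\,\|\Sigma_{\mathcal{AA}}^{-1}\|^2 .
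$$
*Thus the gap condition of (4) holds whenever $\min_{k\in\mathcal A}w_k$ exceeds the right side by at least $2cn^{-\kappa}$.*

The second complement concerns the levels. In Section 2.3 of [7], $\tau_j$ is described as the level whose quantile is $Y_j$. With empirical quantiles this gives (1). With population quantiles it gives a different statistic, which depends on the unknown $F$. Let $\hat w_k^\circ$ denote $\hat w_k$ computed with $\tau_j=U_j$.

**Proposition 2.** *For every $\delta>0$, Theorem 2 holds for $\hat w_k^\circ$ if $\delta$ is added to the right sides of (2)–(4) and $c_1$ may also depend on $\delta$. In particular, the three probabilities still tend to zero when $\log p=o(r_n)$.*

## 3. Examples

**Example 1 (the order $n/\sqrt{\log n}$ is optimal under (C1)).** Let $X_k$ be independent of $Y$ and symmetric, with $P(|X_k|\ge z)=e^{-\sqrt2z}$. Then (C1) holds and $w_k=0$.

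Let $Z_i$ be the value of this predictor at the observation of rank $i$. The $Z_i$ are independent copies of $X_k$. With $t_s=s/(n+1)$ and the Euclidean norm,
$$
\tilde w_k=\Big\|\sum_{i=1}^nZ_iv_i\Big\|^2,\qquad v_i=n^{-3/2}\Big(\frac{t_s-I(i<s)}{\sigma(t_s)}\Big)_{s=1}^n .
$$
For an absolute constant $c_0>0$,
$$
\|v_1\|^2\ge n^{-3}\sum_{s=2}^n\frac{n+1-s}{s}\ge c_0\frac{\log n}{n^2}.
$$
Given $Z_1$, the cross term $Z_1\langle v_1,\sum_{i\ge2}Z_iv_i\rangle$ is nonnegative with probability at least $1/2$, by symmetry. When it is, $\hat w_k\ge Z_1^2\|v_1\|^2$. Therefore, for every $t>0$,
$$
P(\hat w_k\ge t)\ge\tfrac12\exp\Big\{-n\sqrt{2t/(c_0\log n)}\Big\}. \tag{5}
$$
So at $\kappa=0$ the order of $r_n$ in (2) cannot be increased under (C1).

Ranking itself can fail. Let $Y=X_1$ be standard normal, let $X_2,\dots,X_p$ be independent predictors as above, and take $\log p\sim n/(\log n)^{1/4}=o(n)$. The gap is the constant $w_1>0$. Given the responses, $\hat w_2,\dots,\hat w_p$ are independent and each satisfies (5). Their maximum is therefore at least $2$ with probability tending to one, whereas $\hat w_1\to w_1\le1$ in probability.

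**Example 2 (the term $\delta$ in Proposition 2 cannot be dropped).** Let $X_k$ be a random sign independent of $Y$, so that (C2) holds and $w_k=0$. Let $U_j$ be the largest of the $U_i$. With probability at least $n^{-4}$ we have $1-U_j\le n^{-4}$, and then
$$
\Big|\sum_i\{U_j-I(U_i<U_j)\}X_{ik}\Big|=\Big|X_{jk}-(1-U_j)\sum_iX_{ik}\Big|\ge\frac12 .
$$
The $j$th term alone gives $P(\hat w_k^\circ\ge n/4)\ge n^{-4}$. Thus no bound of the form (2) holds with population levels, even for bounded predictors.

## 4. Discussion

Expanding the square in (1) produces a triple sum whose kernel contains a singular weight. Leaving the square intact keeps a correlation at each level, and the singularity that remains is integrable. The ranks also help: they place the levels on a fixed grid, so the averages of the weights are deterministic. Example 2 shows that exponential concentration is lost when population levels are used instead.

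## Appendix

We write $A\lesssim B$ if $A\le CB$ for a constant $C$ depending only on $\lambda$ and $K$. We use Bernstein's inequality [8, Theorem 2.8.1] in the following form. If $Z_1,\dots,Z_m$ are i.i.d. and $\mathrm Ee^{\lambda|Z_1|}\le K$, then, for some $C=C(\lambda,K)$,
$$
P\Big(\Big|\frac1m\sum_{i=1}^mZ_i-\mathrm EZ_1\Big|>C\varepsilon\Big)\le2e^{-2m\varepsilon^2},\qquad0<\varepsilon\le1. \tag{B}
$$
In particular, (B) holds with an absolute constant for variables bounded by one.

**Proof of Theorem 1.** Drop the index $k$. We may assume $n\varepsilon^2\ge1$, since otherwise the claim is trivial. Thus $1/n\le\varepsilon$. In this proof write
$$
q_j=q(U_j),\qquad \sigma_j=\sigma(U_j),\qquad \hat\sigma_j=\sigma(\tau_j),\qquad \psi_{ij}=\tau_j-I(U_i<U_j).
$$
The $\tau_j$ run through the grid $s/(n+1)$, so
$$
\frac1n\sum_j\hat\sigma_j^{-3/2}\lesssim1,\qquad 
\frac1n\sum_j\hat\sigma_j^{-2}\lesssim\log n,\qquad 
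\max_j\frac1{n\hat\sigma_j^2}\sum_i\psi_{ij}^2\lesssim1. \tag{A.1}
$$
The first two bounds follow from $\sigma^{-2}(t)=t^{-1}+(1-t)^{-1}$, together with $\sum_{s\le n}s^{-3/4}\le4n^{1/4}$ and $\sum_{s\le n}s^{-1}\le 2\log n$. The third follows from
$$
\sum_i\psi_{ij}^2=(R_j-1)(1-\tau_j)^2+(n+1-R_j)\tau_j^2\le(n+1)\hat\sigma_j^2 .
$$

*Step 1: sample means.* Outside an event of probability at most $(4n+4)e^{-n\varepsilon^2}$, we have for all $j$
$$
\Big|\frac1n\sum_iq_i^2-w\Big|+\Big|\frac1n\sum_iX_i\Big|+\Big|\frac1n\sum_iX_iI(U_i<U_j)-G(U_j)\Big|+|\tau_j-U_j|\lesssim\varepsilon. \tag{A.2}
$$
For the first two terms, apply (B) directly. For the last two, condition on $U_j$. In the sums $\sum_iX_iI(U_i<U_j)$ and $R_j-1=\sum_iI(U_i<U_j)$, the term $i=j$ vanishes. The other $n-1\ge n/2$ terms are conditionally i.i.d., with means $G(U_j)$ and $U_j$ respectively, so (B) applies. Adjusting the normalizations costs $O(1/n)$, because these means are bounded by one. A union bound over the $2n+2$ events gives (A.2).

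*Step 2: the factor $\hat q_j-q_j$.* Since $\mathrm EX=0$, we have $G(t)=\mathrm E\{XI(U<t)\}=-\mathrm E\{XI(U\ge t)\}$. Hölder's inequality gives
$$
|G(t)|\le(\mathrm EX^4)^{1/4}\min(t,1-t)^{3/4}\lesssim\sigma(t)^{3/2},
$$
and hence $|q_j|\lesssim\sigma_j^{1/2}$. By (A.2), both $|\hat\sigma_j\hat q_j-\sigma_jq_j|$ and $|\hat\sigma_j^2-\sigma_j^2|$ are $\lesssim\varepsilon$. Using $\sigma_j+\hat\sigma_j\ge2(\sigma_j\hat\sigma_j)^{1/2}$ and $\hat\sigma_j\le1$, we obtain
$$
|\hat q_j-q_j|\le\frac{|\hat\sigma_j\hat q_j-\sigma_jq_j|}{\hat\sigma_j}+\frac{|q_j|\,|\sigma_j^2-\hat\sigma_j^2|}{\hat\sigma_j(\sigma_j+\hat\sigma_j)}\lesssim\varepsilon\,\hat\sigma_j^{-3/2}. \tag{A.3}
$$

*Step 3: the factor $\hat q_j+q_j$ under (C2).* By (B) applied to $X^2$, we have $n^{-1}\sum_iX_i^2\lesssim1$ outside an event of probability at most $2e^{-n\varepsilon^2}$. The Cauchy–Schwarz inequality and the last bound in (A.1) then give $|\hat q_j|\lesssim1$. Since $|q_j|\le1$, (A.1)–(A.3) yield
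$$
|\tilde w-w|\lesssim\varepsilon+\frac1n\sum_j|\hat q_j-q_j|\,|\hat q_j+q_j|\lesssim\varepsilon+\frac\varepsilon n\sum_j\hat\sigma_j^{-3/2}\lesssim\varepsilon .
$$

*Step 3′: the same factor under (C1).* Let $h(x)=\min(\varepsilon^2x^2,|x|)$. Since $e^a\le1+ae^a$,
$$
\mathrm Ee^{\lambda h(X)/2}\le1+\tfrac\lambda2\varepsilon^2\,\mathrm E\big(X^2e^{\lambda|X|/2}\big)\le e^{C\varepsilon^2}.
$$
By Markov's inequality, $n^{-1}\sum_ih(X_i)\lesssim\varepsilon^2$ outside an event of probability at most $e^{-n\varepsilon^2}$. That is,
$$
\frac1n\sum_{i:\,|X_i|\le\varepsilon^{-2}}X_i^2\lesssim1,\qquad\frac1n\sum_{i:\,|X_i|>\varepsilon^{-2}}|X_i|\lesssim\varepsilon^2 .
$$
In the sum defining $\hat q_j$, apply Cauchy–Schwarz to the first group of indices and $|\psi_{ij}|\le1$ to the second. This gives $|\hat q_j|\lesssim1+\varepsilon^2/\hat\sigma_j$.

If $\hat\sigma_j\ge\varepsilon^2$, then $|\hat q_j^2-q_j^2|\lesssim\varepsilon\hat\sigma_j^{-3/2}$ as in Step 3. Otherwise $|\hat q_j^2-q_j^2|\le\hat q_j^2+1\lesssim\varepsilon^4\hat\sigma_j^{-2}$. Averaging over $j$ and using (A.1) and (A.2),
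$$
|\tilde w-w|\lesssim\varepsilon+\varepsilon^4\log n .
$$

Under either condition, the exceptional probability is at most $(4n+6)e^{-n\varepsilon^2}\le6ne^{-n\varepsilon^2}$. Finally, $\hat w-w=a_n(\tilde w-w)+(a_n-1)w$ and $0\le a_n-1\lesssim1/n\le\varepsilon$, so the same bounds hold for $\hat w$. ∎

**Proof of Theorem 2.** Take $\varepsilon=\eta(r_n/n)^{1/2}$ in Theorem 1, with $0<\eta\le1$. Then $\varepsilon\le\eta n^{-\kappa}$. Under (C1), the term $\varepsilon^4\log n$ equals $\eta^4$ if $\kappa=0$, and is at most $\eta n^{-\kappa}\sup_{m\ge3}m^{-3\kappa}\log m$ if $\kappa>0$. Under (C2) it is absent. Hence, for a small enough $\eta=\eta(\lambda,K,c,\kappa)$,
$$
P(|\hat w_k-w_k|\ge cn^{-\kappa})\le\min\{1,\,6ne^{-\eta^2r_n}\}\le2e^{-c_1r_n}.
$$
The last inequality holds with $c_1=\eta^2/2$ for all large $n$, because $r_n/\log n\to\infty$. Decreasing $c_1$ covers the finitely many other $n$.

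A union bound over all $k$ gives (2). Outside the event in (2), a gap of $2cn^{-\kappa}$ forces the correct ranking, which gives (4). Under the hypothesis of (3), an active index $k$ can be missed only if $|\hat w_k-w_k|\ge cn^{-\kappa}$. A union bound over $\mathcal A$ gives (3). ∎

**Proof of Proposition 1.** We follow the conditioning argument of [11]. By (C3), $\boldsymbol X$ may be replaced by $\mathrm E(\boldsymbol X\mid\beta^\top\boldsymbol X_{\mathcal A})$ in $\boldsymbol q(t)=-\mathrm E\{\boldsymbol XI(U<t)\}/\sigma(t)$. So $\boldsymbol q(t)=\mathrm{cov}(\boldsymbol X,\boldsymbol X_{\mathcal A})b(t)$ for some vector $b(t)$. Consequently $\boldsymbol q_{\mathcal I}(t)=L\boldsymbol q_{\mathcal A}(t)$, where $L=\Sigma_{\mathcal{IA}}\Sigma_{\mathcal{AA}}^{-1}$. The numbers $w_k$, $k\in\mathcal I$, are therefore the diagonal entries of $L\Omega L^\top$, and each is at most $\|L\|^2\|\Omega\|$. ∎

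**Proof of Proposition 2.** The proof of Theorem 1 uses the levels $\tau_j\in(0,1)$ only through (A.1) and the bound $|\tau_j-U_j|\lesssim\varepsilon$. The latter is trivial when $\tau_j=U_j$. For $M\ge2$, let $E_M$ be the event that the three bounds in (A.1) hold for these levels with constant $M$. This event does not depend on $k$. We check that $P(E_M)\to1$ as $M\to\infty$, uniformly in $n$.

The first bound fails with probability at most $M^{-1}\int_0^1\sigma(t)^{-3/2}dt$, by Markov's inequality.

For the second, all the $U_j$ lie in $[1/(Mn),1-1/(Mn)]$ outside an event of probability at most $2/M$. The integral of $\sigma^{-2}$ over this interval is at most $2\log(Mn)$. By Markov's inequality, the second bound fails with probability at most $2/M+2(1+\log M)/M$.

For the third,
$$
\frac{\sum_i\{U_j-I(U_i<U_j)\}^2}{n\sigma^2(U_j)}\le\frac{\#\{i:U_i\le U_j\}}{nU_j}+\frac{\#\{i:U_i\ge U_j\}}{n(1-U_j)} .
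$$
Daniels' theorem [3] states that the empirical distribution function $H_n$ of a uniform sample satisfies $P\{\sup_{0<t\le1}H_n(t)/t\ge x\}=1/x$ for $x\ge1$. Applying it to the $U_i$ and to the $1-U_i$ shows that the third bound fails with probability at most $4/M$.

Choose $M$ with $P(E_M^c)\le\delta$. The proofs of Theorems 1 and 2, with constants now depending also on $M$, give
$$
P\big(E_M\cap\{|\hat w_k^\circ-w_k|\ge cn^{-\kappa}\}\big)\le2e^{-c_1r_n}.
$$
Take the same union bounds as before and add $P(E_M^c)$ once. The last assertion follows by letting $n\to\infty$ and then $\delta\to0$. ∎

## References

[1] T.W. Anderson, D.A. Darling, Asymptotic theory of certain "goodness of fit" criteria based on stochastic processes, Ann. Math. Statist. 23 (1952) 193–212.

[2] H. Chernoff, I.R. Savage, Asymptotic normality and efficiency of certain nonparametric test statistics, Ann. Math. Statist. 29 (1958) 972–994.

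[3] H.E. Daniels, The statistical theory of the strength of bundles of threads. I, Proc. R. Soc. Lond. Ser. A 183 (1945) 405–435.

[4] J. Fan, J. Lv, Sure independence screening for ultrahigh dimensional feature space, J. R. Stat. Soc. Ser. B 70 (2008) 849–911.

[5] G. Li, Y. Li, C.-L. Tsai, Quantile correlations and quantile autoregressive modeling, J. Amer. Statist. Assoc. 110 (2015) 246–261.

[6] R. Li, W. Zhong, L. Zhu, Feature screening via distance correlation learning, J. Amer. Statist. Assoc. 107 (2012) 1129–1139.

[7] X. Ma, J. Zhang, Robust model-free feature screening via quantile correlation, J. Multivariate Anal. 143 (2016) 472–480.

[8] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.

[9] X. Xia, J. Li, Copula-based partial correlation screening: a joint and robust approach, arXiv:1802.01227, 2018.

[10] Y. Zhou, J. Liu, Z. Hao, L. Zhu, Model-free conditional feature screening with exposure variables, arXiv:1804.03637, 2018.

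[11] L.-P. Zhu, L. Li, R. Li, L.-X. Zhu, Model-free feature screening for ultrahigh-dimensional data, J. Amer. Statist. Assoc. 106 (2011) 1464–1475.
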